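# Better Replies with Bounded Recall Can Be Hannan Consistent

Claude

*Autonomous unpublished manuscript*

A decision maker remembers his last $m$ interactions with Nature and plays only actions that would have improved his payoff in those periods. Zapechelnyuk showed that he cannot keep his regret over the remembered periods small. We show that he can nevertheless achieve Hannan's objective of small regret over the whole play. In every finite game there is a better-reply rule with recall $m$ whose long-run regret is $O(1/\sqrt m)$, and this order cannot be improved in general. We also show that such a rule must use more than the remembered frequencies. Long-run regret is bounded away from zero, uniformly in large $m$, for every stationary better-reply rule that ignores the order of the remembered periods. The same holds for every stationary rule, better-reply or not, that depends only on the remembered regrets.

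*Key words:* better-reply dynamics; bounded recall; Hannan consistency; regret matching; sleeping experts

*MSC subject classification:* Primary: 91A26, 91A35; secondary: 91A20

## 1. Introduction.

A decision maker, called *Agent*, repeatedly chooses an action without knowing which state Nature chooses in the same period. His *regret* for an action is the amount by which he would have done better had he always played it. Hannan [7] proved that Agent can make his long-run average regret vanish against every behavior of Nature. Hart and Mas-Colell [8, 9] showed that simple rules suffice. One is regret matching, which plays each action with probability proportional to its positive regret. Such rules are *better-reply rules*: they play only actions with positive regret whenever there are any.

Can Agent still reach Hannan's objective by better replies if he computes regrets from a window of the last $m$ periods? Zapechelnyuk [18] raised this question. He proved that, for arbitrarily large $m$, Nature can trap every better-reply rule in a cycle along which the regret *within the window* is repeatedly large.

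That theorem concerns the periods Agent remembers. It leaves open how much he earns over time, and along Zapechelnyuk's cycle he in fact has no long-run regret (see §3). We show that for Hannan's criterion the answer is the opposite one.

*In every finite game there is a better-reply rule with recall $m$ whose long-run regret is $O(1/\sqrt m)$. No better-reply rule achieves a smaller order in Zapechelnyuk's game.*

This rule uses the date modulo $m$. A simple stationary variant of regret matching achieves $O(m^{-1/3})$. More generally, if regret is measured over the last $N\ge m$ periods, the best guarantee of a better-reply rule has order $m/N+1/\sqrt m$. The impossibility in [18] is the case $N=m$.

The reason for the positive result is that an action whose cumulative regret reaches a new record is necessarily a better reply. Nature can force Agent to give back earlier gains, which looks like regret within the window. But whenever an action threatens to get ahead of him overall, he is allowed to play it.

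We then show that the standard rules cannot take advantage of this.

*Long-run regret stays bounded away from zero for every stationary better-reply rule that depends only on the joint frequencies of actions and states in the window, and for every stationary rule that depends only on the window regrets.*

Each of these two statements is proved in one fixed game, without continuity or monotonicity assumptions, and the rules may depend on $m$ arbitrarily. We also give a three-player game in which all rules of the Hart–Mas-Colell type fail when played against each other. Thus the better-reply principle survives bounded recall, while the sufficiency of the regret vector does not.

Besides [18], the closest work is the following. Lehrer and Solan [10, 11] obtain small regret with bounded recall by restarting a no-regret strategy. Their rule is not a better reply to the whole window. Schneider and Vodrahalli [14] study learners who see only the last $m$ reward vectors (see also Mohri et al. [12]). They construct stationary rules with regret $O(1/\sqrt m)$, and they prove long-run failure for mean-based rules and for stationary rules that are symmetric in the rewards. Their rules do not see Agent's realized actions or payoffs, which enter the definition of a better reply and may serve to store information. Our negative results allow this dependence. Saran and Serrano [13] give an example in which a finite-memory regret-matching process stays far from the correlated equilibria.

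Our constructions borrow three ideas: learning with "sleeping" experts (Freund et al. [6], Blum and Mansour [3]), truncating cumulative regrets at zero (Tammelin [16]), and leaving marks in one's own actions (Lehrer and Solan [10]). One negative result uses the classical duality between forward and backward walks (Siegmund [15], Arratia [1], Tóth and Werner [17]). We prove the versions we need.

## 2. Preliminaries.

Agent has a finite set $A$ of $n\ge2$ actions, Nature has a finite set $\Omega$ of states, and Agent's payoff function is $u\colon A\times\Omega\to[0,1]$. Behavior rules $p$ and $q$ map each history $h_t=((a_1,\omega_1),\dots,(a_t,\omega_t))$ to distributions $p_{t+1}\in\Delta(A)$ and $q_{t+1}\in\Delta(\Omega)$. Given $h_t$, the next action and state are drawn independently from them. Put

$$v_t(a)=u(a,\omega_t)-u(a_t,\omega_t),\qquad V_t(a)=\sum_{\tau=1}^t v_\tau(a),\qquad D_t(a)=V_t(a)-V_{t-m}(a),$$

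where $V_t=0$ for $t\le0$. The last $m$ periods form the *window*. We call $V_t$ the *cumulative regret* and $D_t$ the *window regret*. Both are signed sums. Note that

$$|D_{t+1}(a)-D_t(a)|\le2. \tag{1}$$

**Definition 2.1.** Action $a$ is a *better reply* in period $t+1$ if $D_t(a)>0$. A rule is a *better-reply rule* if $p_{t+1}$ is supported on the better replies whenever there is one.

This is the definition in [18].

**Definition 2.2.** A rule has *$m$-recall* if $p_{t+1}$ depends only on $t$ and the play in the window. It is *stationary* if, for $t\ge m$, it does not depend on $t$. A stationary rule is *order-blind* if it depends only on how often each pair $(a,\omega)$ occurs in the window. It is *regret-based* if it depends only on $D_t$.

Regret-based rules include the window versions of regret matching, exponential weights, smooth fictitious play, and the potential-based rules of [9].

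**Definition 2.3.** The *long-run regret* $\rho(p)$ is the least $\varepsilon\ge0$ such that, for every $q$ and every initial history,

$$\limsup_{T\to\infty}\ \max_{a\in A}\frac{V_T(a)}{T}\le\varepsilon\quad\text{almost surely.}$$

A family $(p^m)$ is *asymptotically Hannan consistent* if $\rho(p^m)\to0$.

We repeatedly use the strong law for bounded martingale differences. In particular, suppose time is divided into episodes of length $K$, and in each episode $V(a)$ has conditional expected increase at least $c$. Then $\liminf V_T(a)/T\ge c/K$ almost surely.

## 3. Prior results.

With perfect recall, regret matching is a regret-based better-reply rule with $\rho=0$. Hart and Mas-Colell [8] derived this from Blackwell's approachability theorem [2].

For bounded recall, consider the game $\Gamma$ of [18], whose payoffs to Agent are shown in Table 1.

**Table 1.** The game $\Gamma$.

| | L | M | R |
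|---|---|---|---|
| **1** | 1 | 0 | 1 |
| **2** | 0 | 1 | 1 |

We call the pairs $(1,\mathrm L)$ and $(2,\mathrm M)$ *wins*, and the pairs $(2,\mathrm L)$ and $(1,\mathrm M)$ *losses*. A win lowers the regret for the other action by one, and a loss raises it by one. State R gives $v_t=0$.

**Theorem 3.1 (Zapechelnyuk [18]).** *In $\Gamma$, for infinitely many $m$, every better-reply rule admits a rule of Nature and an initial history such that $\Pr[\max_aD_t(a)\ge m/32]\ge1/32$ for all large $t$.*

In the proof, $m=4k+2$, and each round of the cycle contains $k+1$ wins of each type and at most $k+1$ losses of each type [18, Appendix A.1]. Hence neither cumulative regret increases over a round, and the example gives no lower bound on $\rho$.

## 4. Consistent better-reply rules.

**Theorem 4.1.** *In every game and for every $m\ge n$ there is a better-reply rule $p$ with $m$-recall such that*

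$$\rho(p)\le11\sqrt{n/m}.$$

*Moreover, from the empty history, $\mathbb E\max_aV_T(a)\le11\sqrt{nm}\,\lceil T/m\rceil$ for every $q$ and $T$. The rule depends on the date only modulo $m$.*

Divide time into *epochs* $\{1,\dots,m\},\{m+1,\dots,2m\},\dots$. The following lemma shows that Agent needs to compete with an action only while its window regret is large.

**Lemma 4.1.** *Let $(X_t)_{t\in\mathbb Z}$ be real numbers and let $\lambda\ge0$. Call period $t$ high if $X_t-X_{t-m}>\lambda$. For an epoch $e$, let $G_e$ be the maximum of $\sum_{t\in I}(X_t-X_{t-1})$ over all, possibly empty, intervals $I\subseteq e$ of high periods. Then for all $0\le s<T$ there is $s'\in(s-m,s]$ such that*

$$X_T-X_{s'}\le\sum_{e\text{ meeting }(s,T]}(\lambda+G_e).$$

**Proof.** Walk backward from $T$. From a high period $t$ move to $t-1$, and from any other period move to $t-m$. Stop at the first point $s'\le s$.

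A move of the second kind accounts for an increase of $X$ of at most $\lambda$, and it leaves the current epoch. So the moves that start in epoch $e$ consist of single steps through an interval of high periods, followed by at most one move of the second kind. Together they account for at most $G_e+\lambda$. □

This suggests treating the actions with large window regret as the experts who are awake. The difficulty is that Agent cannot reconstruct who was awake earlier, because that depended on periods he has since forgotten. He therefore records it in his own play.

**Proof of Theorem 4.1.** Let $A=\{1,\dots,n\}$ and $\ell=\lceil\sqrt{nm}\rceil$. Cut each epoch into blocks of $\ell$ periods, the last possibly shorter. The first $n$ periods of a block form its *roll call*, and any remaining periods are *regular*. The *leader* in period $t$ is the lowest-numbered maximizer of $D_{t-1}$.

The rule has three parts.

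(a) If $t$ is the $i$th period of a roll call, Agent plays $i$ when $D_{t-1}(i)>2\ell$, and the leader otherwise. Let $S$ be the set of those $i$ such that action $i$ was played in the $i$th period of the current block.

(b) A score vector $Q\in\mathbb R^A_+$ is set to zero at the start of each epoch. In a regular period $t$ with $S\ne\emptyset$, let $\pi_t$ be the distribution on $S$ proportional to $Q$, or uniform on $S$ if $Q$ vanishes there. Put
$$r_t(a)=\mathbf 1\{a\in S\}\,\bigl(u(a,\omega_t)-u(\pi_t,\omega_t)\bigr).$$
In all other periods put $r_t=0$. After every period, replace $Q$ by its coordinatewise update $[Q+r_t]^+$.

(c) In a regular period Agent plays $\pi_t$ if $S$ is nonempty and consists of better replies. Otherwise he plays the leader.

This is a better-reply rule. The sets $S$, and hence $Q$ and $\pi_t$, can be recomputed from the play in the current epoch, since the update in (b) is made whether or not $\pi_t$ was used. So the rule has $m$-recall.

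By the choice of $\pi_t$ we have $Q\cdot r_t=0$ before each update. Therefore $\|Q\|_2^2$ grows by at most $n$ per period, and $Q(a)\le\sqrt{nm}$ always. The sum of $r_t(a)$ over an interval $I$ within an epoch is at most the score of $a$ at the end of $I$. Hence

$$\sum_{t\in I}r_t(a)\le\sqrt{nm}. \tag{2}$$

Fix $a$ and apply Lemma 4.1 with $X=V(a)$ and $\lambda=4\ell$. Let $t$ be a regular high period. By (1), the window regret of $a$ exceeded $2\ell$ at every decision in the roll call of this block. Thus $a\in S$. Moreover, every action played in that roll call, including the leader, had window regret above $2\ell$ when it was played. By (1) again, every member of $S$ is a better reply in period $t$. So $p_t=\pi_t$.

Let $\eta_t=u(p_t,\omega_t)-u(a_t,\omega_t)$. In regular high periods $v_t(a)=r_t(a)+\eta_t$, and in roll-call periods $v_t(a)\le1+\eta_t$. Let $Y_e$ be the largest absolute value of a partial sum of the $\eta_t$ in epoch $e$. By (2),

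$$\lambda+G_e\le4\ell+\sqrt{nm}+n\lceil m/\ell\rceil+2Y_e\le9\sqrt{nm}+2Y_e. \tag{3}$$

The right side does not depend on $a$. The $\eta_t$ are martingale differences with conditional variance at most $1/4$. By Doob's $L^2$ inequality, the expectation of $Y_e$ given the earlier epochs is at most $\sqrt m$.

Lemma 4.1 with $s=0$ now gives the bound in expectation. The strong law gives the bound on $\rho$, because $Y_e\le m$ and an initial history affects only finitely many epochs. □

At the cost of a slower rate, Agent can do without both the calendar and the roll call. He matches regrets as usual, but for each action he looks back only as far as half of its window regret.

Formally, let $\varepsilon=(n/m)^{1/3}$ and $J_t(a)=\lceil [D_t(a)]^+/2\rceil$, and define

$$Q_t(a)=\max_{0\le j\le J_t(a)}\bigl\{V_t(a)-V_{t-j}(a)-\varepsilon j\bigr\}. \tag{4}$$

Let $p_{t+1}$ be proportional to $Q_t$. If $Q_t=0$, Agent plays the leader.

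**Theorem 4.2.** *For $m\ge n$, this is a stationary better-reply rule with $m$-recall, and $\rho(p)\le9(n/m)^{1/3}$.*

**Proof.** We have $J_t(a)\le m$, and $Q_t(a)>0$ implies $D_t(a)>0$. This proves the first assertion.

By (1), $J_{t+1}(a)\le J_t(a)+1$. Hence $Q_{t+1}(a)\le[Q_t(a)+v_{t+1}(a)-\varepsilon]^+$, and

$$\|Q_{t+1}\|_2^2\le\|Q_t\|_2^2+2Q_t\cdot v_{t+1}-2\varepsilon\|Q_t\|_1+4n.$$

The terms $Q_t\cdot v_{t+1}$ are bounded and have conditional mean zero. Summing over $t$ gives

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|Q_t\|_1\le\frac{2n}{\varepsilon}\quad\text{almost surely.} \tag{5}$$

Let $\ell=\lceil\varepsilon m\rceil\le2\varepsilon m$. Apply Lemma 4.1 with $\lambda=3\ell$ to $X_t=\ell^{-1}\sum_{j=0}^{\ell-1}V_{t-j}(a)$, which differs from $V_t(a)$ by at most $\ell$. By (1), $X_t-X_{t-m}\le D_t(a)+\ell$. So in a high period $J_t(a)\ge\ell$, and

$$X_t-X_{t-1}=\frac{V_t(a)-V_{t-\ell}(a)}{\ell}\le\varepsilon+\frac{Q_t(a)}{\ell}.$$

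Together with (5), this yields $\rho(p)\le3\ell/m+\varepsilon+2n/(\varepsilon\ell)\le9\varepsilon$. □

The order $1/\sqrt m$ is forced by the better-reply requirement alone.

**Theorem 4.3.** *In $\Gamma$, for $m\ge4$, every better-reply rule has $\rho(p)\ge1/(16\sqrt m)$, even if it may otherwise depend on the entire history.*

**Proof.** Nature uses episodes of $2m$ periods. In the first half it plays R. In the second half it plays against Agent's likelier action: L if $p_t(2)\ge1/2$, and M otherwise. The one exception is that if the first period of this half is a win, Nature plays R for the rest of the episode. Throughout the second half, $D$ equals the increase of $V$ since the episode began.

With probability at least $1/2$ the first period is a loss, and then $D$ is $(1,0)$ or $(0,1)$. From then on $D$ stays nonnegative and nonzero. Indeed, when one coordinate is zero Agent has a unique better reply, so he loses and that coordinate rises.

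The process $D(1)+D(2)-1$ therefore starts at zero and moves by $\pm1$. It moves up with conditional probability at least $1/2$, and surely when it is at zero. By the usual coupling it dominates $|W|$, where $W$ is a simple random walk. Since $\mathbb EW_j^2=j$ and $\mathbb EW_j^4\le3j^2$, Hölder's inequality gives $\mathbb E|W_j|\ge\sqrt{j/3}$.

The expected increase of $V(1)+V(2)$ in an episode is thus at least

$$\tfrac12\Bigl(1+\sqrt{(m-1)/3}\Bigr)-\tfrac12\ \ge\ \sqrt m/4 .$$

The strong law gives $\liminf (V_T(1)+V_T(2))/T\ge1/(8\sqrt m)$, and the theorem follows. □

We can now interpolate between the criteria of Zapechelnyuk and Hannan. For $N\ge m$ let

$$\rho_N(p)=\sup_q\ \limsup_{t\to\infty}\ \frac1N\,\mathbb E\max_a\bigl(V_t(a)-V_{t-N}(a)\bigr).$$

**Corollary 4.1.** *The rule of Theorem 4.1 satisfies $\rho_N(p)\le m/N+33\sqrt{n/m}$ for all $N\ge m$. In $\Gamma$, for $m\ge4$, every better-reply rule satisfies*

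$$\rho_N(p)\ge\max\Bigl\{\frac m{6N},\ \frac1{16\sqrt m}\Bigr\}.$$

**Proof.** An interval of $N$ periods meets at most $3N/m$ epochs. The upper bound follows from (3) and Lemma 4.1 with $s=t-N$, since $V_{s'}(a)-V_s(a)\le m$.

The second lower bound follows from the proof of Theorem 4.3 by summing over consecutive intervals of length $N$.

For the first, let Nature begin each episode as in that proof, with $m$ periods of R and one attempt at a loss. Suppose the attempt succeeds, say with $D=(1,0)$. Nature then plays the sequence $\mathrm L^j\mathrm M^j\mathrm R^N$ with $j=\lfloor m/2\rfloor$, where exponents denote repetition. Action 1 is forced during the first two runs. So the $N$ periods starting with the second run carry regret $j\ge m/3$ for action 2. If the attempt fails, which has probability at most $1/2$, Nature plays R throughout and these periods carry no regret. □

## 5. Negative results.

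Both rules of §4 use the order of the remembered periods. For stationary better-reply rules this is unavoidable.

Let $\Gamma'$ be the game with $A=\{0,1,2\}$, $\Omega=\{-2,\dots,2\}^A$, and $u(a,\omega)=(\omega(a)+2)/4$.

**Theorem 5.1.** *For all sufficiently large $m$, every order-blind better-reply rule in $\Gamma'$ has $\rho(p)\ge10^{-4}$.*

In the proof we measure regrets in units of $1/4$, so that $v_t(a)=\omega_t(a)-\omega_t(a_t)$. Write $\mathrm L=(0,1,0)$, $\mathrm M=(0,0,1)$, and $\mathrm R=(0,0,0)$. For actions 1 and 2 these states generate the same regrets as in $\Gamma$.

Consider a sequence of $m$ pairs $(b_j,\omega_j)\in\{1,2\}\times\{\mathrm L,\mathrm M,\mathrm R\}$ with $b_1=1$. Let $P_j\in\mathbb Z^2$ be the regrets for actions 1 and 2 summed over the first $j$ pairs. We call the sequence a *script* if $P_j\le0$ for all $j$ and $P_m=0$.

The first lemma says that Nature can dictate any script to Agent at almost no cost.

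**Lemma 5.1.** *Fix a script and a better-reply rule in $\Gamma'$. After any history, Nature has a strategy lasting at most $5m+1$ periods with the following outcome. With probability at least $2/3$, the final window is the script and neither $V(1)$ nor $V(2)$ is lower than at the start. Otherwise, each is lower by at most 1.*

The second says that an order-blind Agent cannot respond well to all rearrangements of a script.

**Lemma 5.2.** *Let $h=\lfloor m/16\rfloor\ge1$. For every order-blind better-reply rule in $\Gamma'$ there are a script, a sequence of fewer than $m$ states, and an action $a\in\{1,2\}$ with the following property. If the window is that script and Nature plays that sequence, then $V(a)$ increases by at least $h/12$ in expectation.*

Both lemmas are proved in the appendix. Nature combines them into episodes of $6m$ periods, padded with R, in each of which $V(a)$ gains at least $h/18-1/3$ in expectation. In the original units, $\rho(p)\ge(h/18-1/3)/(24m)$, which tends to $1/6912$. This proves Theorem 5.1.

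For regret-based rules, giving up the better-reply requirement does not help.

**Theorem 5.2.** *For all sufficiently large $m$, every regret-based rule in $\Gamma$ has $\rho(p)\ge10^{-4}$.*

Here Nature cannot force any action, so a different argument is needed. Use the coordinates

$$x=D(1)-D(2),\qquad y=D(1)+D(2).$$

Within the window, $x$ counts L's minus M's, and $y$ counts losses minus wins. Thus $x+y$ is even. Let $\sigma(x,y)$ be the probability of action 2, extended arbitrarily to all integer points with $x+y$ even.

A *field* is a family of independent signs $\xi(x,y)$, equal to $+1$ with probability $\sigma(x,y)$. *Forward paths* $f$ and *backward paths* $g$ in a field are defined by

$$f(x+1)=f(x)+\xi(x,f(x)),\qquad g(x-1)=g(x)-\xi(x,g(x)).$$

Suppose only R-periods are leaving the window. Then during a run of L's the point $(x,y)$ has the law of a forward path, and during a run of M's it has the law of a backward path. This holds because a path never visits a point twice. In both cases an upward step is a loss.

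**Lemma 5.3.** *Let $f$ be a forward path starting at $x=\alpha$, and let $g$ be a backward path in the same field starting at $x=\beta\ge\alpha$. Then $g(x)-f(x+1)$ has the same nonzero sign for all $\alpha-1\le x\le\beta$. In particular, $g-f$ does not take both positive and negative values on $[\alpha,\beta]$.*

**Proof.** For $\alpha\le x\le\beta$ the number $d=g(x)-f(x)$ is even, and

$$g(x)-f(x+1)=d-\xi(x,f(x)),\qquad g(x-1)-f(x)=d-\xi(x,g(x)).$$

If $d=0$, these two odd numbers are equal. Otherwise both have the sign of $d$. □

Consistency would require a forward path and a backward path that both descend and therefore cross. The next lemma makes this precise.

**Lemma 5.4.** *Let $h=\lfloor m/62\rfloor\ge1$. For every regret-based rule in $\Gamma$ there are an action $a$ and a sequence of at most $2m$ states with the following property. If the sequence is played after $m$ periods of R, then with probability at least $1/50$ the regret for $a$, counted from the start of the sequence, reaches $h$ without first becoming negative.*

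The proof is in the appendix. Nature uses episodes of $3m$ periods, consisting of $\mathrm R^m$ followed by this sequence and padded with R. It switches to R as soon as the episode's regret for $a$ reaches $h$ or $-1$. Hence $\rho(p)\ge(h/50-1)/(3m)$, which tends to $1/9300$. This proves Theorem 5.2.

**Remark 1.** In Theorems 4.3, 5.1 and 5.2, Nature succeeds from every initial history, and the bounds hold almost surely for the lower limit of $\max_aV_T(a)/T$.

Finally, we replace Nature by other adaptive players. The *Hannan set* of a game consists of the distributions over action profiles under which no player gains by switching to a constant action. It contains all correlated equilibria. In the *$\varepsilon$-Hannan set*, gains of at most $\varepsilon$ are allowed.

If all players follow Theorem 4.1, the empirical distribution of play approaches the $O(1/\sqrt m)$-Hannan set, in every finite game and from every initial history. No better-reply rule of the Hart–Mas-Colell form $p_{t+1}=\sigma([D_t]^+)$ has this property.

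**Theorem 5.3.** *There is a finite three-player game such that the following holds for every $m=11k+5$ with $k\ge32$. Suppose all players use better-reply rules, and the third player's rule is a function of $[D_t]^+$. Then there is an initial history after which, almost surely, the third player's average regret has lower limit at least $1/32$.*

The proof is in the appendix.

## 6. Concluding remarks.

1. The comparison between [18] and the restarting rule of [10] suggested that Agent must sometimes act against the evidence in his window. For his long-run payoff this is unnecessary. He may let the whole window decide which actions are admissible, provided he uses the timing of events to choose among them.

2. The proof of Theorem 4.2 uses only that the regrets lie in $[-1,1]$ and that $Q_t\cdot v_{t+1}$ has conditional mean zero. It therefore applies to the conditional regrets $v_t(j,k)=\mathbf 1\{a_t=j\}(u(k,\omega_t)-u(j,\omega_t))$. Define $Q_t(j,k)$ by (4), with $n^2$ in place of $n$. As in Foster and Vohra [5] and Hart and Mas-Colell [8], let $p_{t+1}$ be an invariant distribution for the switching rates $Q_t(j,k)$. These rates are positive only for switches that Agent regrets within the window. For $m\ge n^2$, every long-run conditional regret is at most $9(n^2/m)^{1/3}$. Self-play then approaches the set of approximate correlated equilibria (see also Cesa-Bianchi and Lugosi [4]).

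3. We have not determined the optimal rate among *stationary* better-reply rules, which lies between $m^{-1/2}$ and $m^{-1/3}$, or the optimal dependence on $n$. Theorem 5.3 uses a particular initial history, and we do not claim it for all initial histories.

## Appendix A.

Throughout, $e_c$ denotes the unit vector of action $c$.

### A.1. Proof of Lemma 5.1.

Nature plays $\mathrm R^m$ and then the state $e_c$, where $c$ is an action that Agent is about to play with probability at most $1/3$. If Agent plays $c$, Nature stops, and no regret has fallen by more than 1. Otherwise the regret vector of this period is $e_c$.

In the latter case Nature plays $\mathrm R^{m-1}$. Action $c$ is the unique better reply in these periods and in the next one. In that next period, Nature can therefore produce any regret vector in $\Omega$ whose $c$th coordinate is zero, by playing it as the state. At the same moment the old vector $e_c$ leaves the window.

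Using this operation, Nature first replaces $e_c$ by $e_2$ if $c\ne2$, and then replaces $e_2$ by $(1,-1,0)$. This takes at most $3m+1$ periods in all, and no regret has fallen before the last of them.

Renumber that last period as period 1, and normalize $V_0=0$. Then $D_t=V_t$ for $1\le t\le m$. Write $\hat V=(V(1),V(2))$. Nature now arranges that

$$V_t(0)=1,\quad \hat V_t=P_{t-1}-e_{b_t}\quad(1\le t\le m),\qquad V_{m+1}=(1,0,0).$$

This holds for $t=1$ because $b_1=1$. Along this path, action 0 is the unique better reply in periods $2,\dots,m+1$. The required increments have zeroth coordinate 0 and other coordinates in $\{-2,\dots,2\}$, so Nature can produce them.

Nature next plays the states of the script. Suppose inductively that $\hat V_{m+j}=P_{j-1}$, where $1\le j\le m$. Then

$$(D_{m+j}(1),D_{m+j}(2))=\hat V_{m+j}-\hat V_j=e_{b_j}.$$

Also $D_{m+j}(0)\le0$, since $V(0)$ does not increase after period 1. So Agent plays $b_j$ in period $m+j+1$, and $\hat V_{m+j+1}=P_j$. At time $2m+1$ the window is the script and $\hat V=P_m=0$. □

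### A.2. Proof of Lemma 5.2.

Let $k=4h$. For $0\le i<h$, consider the script

$$(1,\mathrm L)^k\,(2,\mathrm M)^k\,(2,\mathrm L)^i\,(1,\mathrm M)^k\,(2,\mathrm L)^{k-i}\,(1,\mathrm R)^{m-4k},$$

followed by the states $\mathrm R^{2k}\mathrm L^i\mathrm M^{3h}$. Let $\gamma_i$ be the expected increase of $V(2)$ during these states. Let $\delta$ be the expected increase of $V(1)$ when $i=h-1$ and the final run $\mathrm M^{3h}$ is omitted.

Similarly, consider the script

$$(1,\mathrm L)^k\,(2,\mathrm M)^k\,(1,\mathrm M)^i\,(2,\mathrm L)^k\,(1,\mathrm M)^{k-i}\,(1,\mathrm R)^{m-4k},$$

followed by $\mathrm R^{2k}\mathrm M^i\mathrm L^{3h}$. Define $\gamma'_i$ and $\delta'$ in the same way, with the roles of the two actions exchanged. All these sequences of states have length less than $12h$.

The scripts have the same counts and the same first $2k$ pairs. Since the rule is order-blind, the counts after $\mathrm R^{2k}$ have the same law in every case. We condition on these counts.

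In each later period, the pair that leaves the window is a loss in the same state as the one being played. A new loss therefore leaves the counts unchanged, and a new win replaces an old loss. So the counts are determined by the numbers $x$ and $y$ of new wins against L and M.

We have $D(1)=D(2)=k-x-y>0$ and $D(0)\le0$. Hence Agent plays action 1 with some probability $\pi(x,y)$, and action 2 with probability $\bar\pi(x,y)=1-\pi(x,y)$. The function $\pi$ is the same for all the scripts. For $0\le x,y<h$ put

$$C(x)=\sum_{y<h}\bigl(\pi+\pi^2\bigr)(x,y),\qquad C'(y)=\sum_{x<h}\bigl(\bar\pi+\bar\pi^2\bigr)(x,y).$$

These numbers lie in $[0,2h]$. Since $\pi^2+\bar\pi^2\ge1/2$,

$$\sum_{x<h}C(x)+\sum_{y<h}C'(y)\ge\tfrac32h^2. \tag{A.1}$$

**Fact 1.** Starting from $(x,0)$, the expected number of losses in the run $\mathrm M^{3h}$ is at least $C(x)$.

**Proof.** Generate the run from independent trials at each point. Let $Z_y\le\infty$ be the number of losses before the first win among the trials at $(x,y)$. If the run contains at least $h$ wins, it contains at least $\sum_{y<h}Z_y$ losses. Otherwise it contains more than $2h$ losses. In both cases there are at least $\sum_{y<h}\min\{Z_y,2\}$ losses, and this sum has mean $C(x)$. □

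Let $X_i\le i$ be the number of wins in the run $\mathrm L^i$. Each of them lowers $V(2)$ by one, so Fact 1 gives $\gamma_i\ge\mathbb E\,C(X_i)-i$.

The variables $X_0,\dots,X_{h-1}$ can be realized as one Markov chain with increments 0 or 1. This chain visits every integer from 0 to $X_{h-1}$. Hence

$$\sum_{i<h}C(X_i)\ge\sum_{x<h}C(x)-2h\,(h-1-X_{h-1}).$$

The quantity $h-1-X_{h-1}$ is the number of losses in $\mathrm L^{h-1}$, and its mean is $\delta$. We add the symmetric inequality, use (A.1), and remove the conditioning. This gives

$$\sum_{i<h}(\gamma_i+\gamma_i')+2h(\delta+\delta')\ge\tfrac32h^2-h(h-1)\ge\tfrac12h^2.$$

The coefficients on the left sum to $6h$. So one of $\gamma_i,\gamma'_i,\delta,\delta'$ is at least $h/12$. □

### A.3. Proof of Lemma 5.4.

Count time and $V$ from the start of the sequence. Say that a sequence *succeeds* for $a$ if $V(a)$ reaches $h$ without first becoming negative.

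During a run of L's, $V(1)$ counts the losses. We may therefore assume that $\mathrm L^{20h}$ produces $h$ or more losses with probability less than $1/10$, since otherwise we are done. We assume the same of $\mathrm M^{20h}$.

The expected number of losses in the last $10h$ periods of $\mathrm L^{20h}$ is then at most $2h$. Choose $k$ with $10h\le k<20h$ such that period $k+1$ is a loss with probability at most $1/5$. Consider the sequence

$$\mathrm L^k\ \mathrm R^{m-2k}\ \mathrm M^k\ \mathrm R^k\ \mathrm L^{k+2h}. \tag{A.2}$$

Its length is at most $2m$. Since $3k+2h\le m$, only R-periods leave the window during its three runs of L or M. We may thus generate these runs from three independent fields $\xi_1,\xi_2,\xi_3$.

The first run is the forward path $f$ from $(0,0)$ in $\xi_1$. The second is the backward path $g$ from $(k,f(k))$ in $\xi_2$. For comparison, let $\tilde f$ be the forward path from $(0,0)$ in $\xi_2$, which is an independent copy of $f$. Let $E$ be the event that the first run has fewer than $h$ losses, that $f(k)\ge\tilde f(k)$, and that $\tilde f(k+1)=\tilde f(k)-1$. Then

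$$\Pr[E]\ge\tfrac12-\tfrac1{10}-\tfrac15=\tfrac15.$$

**Fact 2.** On $E$, the regret $V(1)$ is never negative, and the number $w$ of wins in the second run is less than $h$.

**Proof.** We have $g(k)>\tilde f(k+1)$. By Lemma 5.3, $g(x)>\tilde f(x+1)\ge-x-1$ for $0\le x\le k$. Hence $V(1)=(x+g(x))/2\ge0$ throughout the second run. Outside that run $V(1)$ does not decrease. Each win in the second run lowers $V(1)$ by one, from an initial value below $h$, so $w<h$. □

When the third run begins, the first run has left the window. So the third run is the forward path $F$ in $\xi_3$ from $(-k,k-2w)$ up to $x=2h$. After $j$ losses it satisfies $F(x)+x=2(j-w)$. Therefore, on $E$, either (A.2) succeeds for action 1, or

$$|F(x)+x|<2h\quad\text{for }|x|\le2h. \tag{A.3}$$

Now repeat the construction with the two actions exchanged and L exchanged with M. Use two new independent fields for the first two runs, but use the *same* field $\xi_3$ for the third. Each sequence, taken separately, still has the correct law.

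We obtain an event $E'$, independent of $E$ and of probability at least $1/5$, and a backward path $G$ in $\xi_3$. On $E'$, either the new sequence succeeds for action 2, or

$$|G(x)-x|<2h\quad\text{for }|x|\le2h. \tag{A.4}$$

If (A.3) and (A.4) both held, we would have $F(-2h)>0>G(-2h)$ and $F(2h)<0<G(2h)$. This contradicts Lemma 5.3. So on $E\cap E'$, which has probability at least $1/25$, at least one of the two sequences succeeds. One of them therefore succeeds with probability at least $1/50$. □

### A.4. Proof of Theorem 5.3.

Players I and II each choose a residue modulo 15 and a sign. If the signs differ, both get 0. If the signs agree, a player who chooses residue $b$ against $c$ gets $\varphi(b-c)$, where

$$\varphi(4)=-1,\qquad\varphi(5)=2,\qquad\varphi(6)=-2,$$

and $\varphi=0$ elsewhere. Rescaling these payoffs to $[0,1]$ does not affect better replies.

Player III plays $\Gamma$ against a state determined by player I. With sign $+$, the state is L for residues $0,7,8$, it is M for residue 4, and it is R otherwise. With sign $-$, the states L and M are exchanged.

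Let $\ell=2k+1$, so that $m=5\ell+k$. Consider the cycle in which I and II both keep one fixed sign and play the residues $0,1,\dots,14$ for $\ell$ periods each. Take an initial history in which they have just played the last $m$ periods of this cycle.

**Fact 3.** Under any better-reply rules, I and II follow the cycle forever.

**Proof.** Suppose the cycle prescribes residue $i$ next, and $i$ has just been played $j$ times, where $0\le j\le2k$. The counts of the residues in the window are

$$N_i=j,\quad N_{i-1}=\dots=N_{i-4}=\ell,\quad N_{i-5}=\ell-[j-k]^+,\quad N_{i-6}=[k-j]^+,$$

and all other counts are zero. Realized payoffs are zero, so actions with the other sign have zero window regret. For actions with the current sign, $D(b)=2N_{b-5}-N_{b-4}-2N_{b-6}$.

It follows that $D(i)=\ell-2|j-k|\ge1$ and $D(i\pm1)\le2k-\ell<0$. For $b=i+2,\dots,i+5$ we have $N_{b-6}=\ell\ge N_{b-5}$, so $D(b)\le0$. For the remaining $b$ we have $N_{b-5}=0$, so again $D(b)\le0$. Thus the prescribed action is the unique better reply. □

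With sign $+$, player III therefore faces repetitions of

$$\mathrm L^\ell\,\mathrm R^{3\ell}\,\mathrm M^\ell\,\mathrm R^{2\ell}\,\mathrm L^{2\ell}\,\mathrm R^{6\ell}.$$

Since $5\ell\le m<6\ell$, each repetition starts from a window of R's. Only R-periods leave the window during the three runs of L or M, and the first run has left before the third begins.

Let $\pi$ be the probability that III plays action 2 when no regret is positive, and let $w$ be his number of wins in the second run. If he loses once in the first run, action 1 is his unique better reply until the second run ends, so $w=0$. Otherwise no regret is positive during these two runs. Hence $\mathbb Ew=(1-\pi)^\ell\,\ell\pi\le1$.

The third run is a forward path $F$ from $(-\ell,\ell-2w)$. If it contains $z$ losses, then $F(\ell)=-\ell+2(z-w)$, and $V(1)$ increases by at least $z-w$ over the repetition.

With sign $-$ we similarly obtain a backward path $G$ from $(\ell,\ell-2w')$, where $\mathbb Ew'\le1$. It satisfies $G(-\ell)=-\ell+2(z'-w')$, and $V(2)$ increases by at least $z'-w'$.

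Generate $F$ and $G$ in one field, independent of $w$ and $w'$. By Lemma 5.3, either $F(\ell)\ge G(\ell)$ or $G(-\ell)\ge F(-\ell)$. That is, $z-w\ge\ell-w'$ or $z'-w'\ge\ell-w$. In both cases

$$(z-w)+(z'-w')\ge\ell-2w-2w'.$$

So for one of the two signs, the regret for a fixed action gains at least $\ell/2-2$ in expectation in every $15\ell$ periods. Since $\ell\ge65$, we have $(\ell/2-2)/(15\ell)\ge1/32$, and the strong law completes the proof. □

## References

[1] Arratia, R. 1979. Coalescing Brownian motions on the line. Ph.D. thesis, University of Wisconsin, Madison.

[2] Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6**(1) 1–8.

[3] Blum, A., Y. Mansour. 2007. From external to internal regret. *J. Machine Learn. Res.* **8** 1307–1324.

[4] Cesa-Bianchi, N., G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

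[5] Foster, D., R. Vohra. 1999. Regret in the on-line decision problem. *Games Econom. Behav.* **29**(1–2) 7–35.

[6] Freund, Y., R. Schapire, Y. Singer, M. Warmuth. 1997. Using and combining predictors that specialize. *Proc. 29th ACM Sympos. Theory Comput.*, 334–343.

[7] Hannan, J. 1957. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, Vol. 3. Princeton University Press, 97–139.

[8] Hart, S., A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**(5) 1127–1150.

[9] Hart, S., A. Mas-Colell. 2001. A general class of adaptive strategies. *J. Econom. Theory* **98**(1) 26–54.

[10] Lehrer, E., E. Solan. 2003. No regret with bounded computational capacity. Discussion Paper 1373, Center for Mathematical Studies in Economics and Management Science, Northwestern University.

[11] Lehrer, E., E. Solan. 2009. Approachability with bounded memory. *Games Econom. Behav.* **66**(2) 995–1004.

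[12] Mohri, M., C. Sanford, J. Schneider, K. Vodrahalli, Y. Wu. 2026. Next-token prediction and regret minimization. arXiv:2603.28499.

[13] Saran, R., R. Serrano. 2012. Regret matching with finite memory. *Dynam. Games Appl.* **2**(1) 160–175.

[14] Schneider, J., K. Vodrahalli. 2024. Online learning with bounded recall. *Proc. 41st Internat. Conf. Machine Learn.* arXiv:2205.14519.

[15] Siegmund, D. 1976. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* **4**(6) 914–924.

[16] Tammelin, O. 2014. Solving large imperfect information games using CFR+. arXiv:1407.5042.

[17] Tóth, B., W. Werner. 1998. The true self-repelling motion. *Probab. Theory Related Fields* **111**(3) 375–452.

[18] Zapechelnyuk, A. 2008. Better-reply dynamics with bounded recall. *Math. Oper. Res.* **33**(4) 869–879.
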